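\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\R{\mathbb{R}}
\newcommand\MM{\mathcal{M}}
\newcommand\HH{\mathcal{H}}
\newcommand\LL{\mathcal{L}}
\newcommand\I{\mathbf{1}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\dual[2]{\langle #1,#2\rangle}
\newcommand\ws{\stackrel{\star}{\rightharpoonup}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
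\title{Sharp Regularity Thresholds for Local No-Gap\\ Second-Order Conditions in Bang-Bang Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how regular the gradient $\varphi$ of an objective has to be to guarantee that the directional curvature functional of the box $\{|u|\le1\}$, viewed as a set of Radon measures on a bounded domain in $\R^d$, is local. It suffices that $\varphi$ is $C^1$ for $d=1$, $C^2$ for $d=2$, $C^4$ for $d=3$, and real analytic for $d\ge4$. No assumption on the zeros of $\varphi$ is needed, and for $d\le3$ we obtain an explicit formula. Examples of class $C^{0,1}$, $C^{1,1}$, $C^{3,1}$ and $C^\infty$, respectively, show that these requirements are sharp. They satisfy the usual level-set assumption, and yet no local curvature term characterizes quadratic growth in $L^1$ for all objectives with the given gradient. For $d\ge4$, the curvature is not even determined by the zeros of a smooth gradient and its Taylor series at these zeros.
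\end{abstract}

\section{Introduction}

This paper asks how far the explicit no-gap second-order condition of Christof and G.~Wachsmuth \cite{CW} for bang-bang controls can be extended. Consider the minimization of a functional $J$ over
\[
C:=\{u\in L^\infty(\Omega): -1\le u\le 1\},\qquad\Omega\subset\R^d .
\]
Let $\bar u$ be a stationary point with gradient $\varphi=J'(\bar u)\in C_0(\Omega)$, and put $Z:=\{x\in\Omega:\varphi(x)=0\}$. In optimal control, $\varphi$ is the adjoint state. Suppose that $J$ has a second-order expansion with a weak-$\star$ continuous quadratic term, and that the level-set assumption
\begin{equation}\label{eq:LS}\tag{LS}
|\{|\varphi|<s\}|=O(s)\qquad\text{as }s\searrow0
\end{equation}
holds. By \cite[Theorem 6.4]{CW}, $J$ then grows quadratically in $L^1(\Omega)$ if and only if $Q(h)+J''(\bar u)h^2>0$ for all measures $h\ne0$. Here, $Q$ is the directional curvature functional of $C$, which is defined by an infimum over sequences. The criterion becomes explicit once $Q$ is known. If $\varphi\in C^1(\Omega)$ and $\nabla\varphi\neq0$ on $Z$, then \cite[Theorem 6.11]{CW} gives
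\begin{equation}\label{eq:classical}
Q(g\,\HH^{d-1}|_Z)=\frac12\int_Z g^2|\nabla\varphi|\dd\HH^{d-1},
\end{equation}
and \cite[Remark 6.13]{CW} expresses the expectation that weaker assumptions on $\varphi$ will do.

To discuss the limits of such an extension, we have to say what it should look like. We call a functional $\tilde Q\colon\MM(\Omega)\to[0,\infty]$ \emph{local} if it is positively homogeneous of degree two and additive on measures with disjoint supports. This is a weak requirement. It allows for integrals over sets of any dimension with arbitrary weights, as well as for pointwise sign restrictions on $h$. Our results concern the following regularity classes.
\begin{equation}\label{eq:table}
\begin{array}{l|cccc}
 & d=1 & d=2 & d=3 & d\ge4\\ \hline
\text{sufficient} & C^1 & C^2 & C^4 & \text{real analytic}\\
\text{not sufficient} & C^{0,1} & C^{1,1} & C^{3,1} & C^\infty
\end{array}
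\end{equation}
\begin{enumerate}
\item If $\varphi$ has the regularity of the first row in $\Omega$, then $Q$ is a convex, local integral functional. Neither \eqref{eq:LS} nor $\nabla\varphi\ne0$ is needed. For $d\le3$, we compute $Q$. Besides \eqref{eq:classical}, it contains a term of codimension two and, for $d=3$, point terms that involve the fourth derivatives of $\varphi$ (Theorem~\ref{thm:main}).
\item Each class in the second row contains a $\varphi$ on the unit ball that has exactly two interior zeros, satisfies \eqref{eq:LS}, and for which no local functional can take the place of $Q$ in the above criterion (Corollary~\ref{cor:nolocal}).
\item For $d\ge4$, there are two problems with the same $\bar u$ and $J''(\bar u)$ whose smooth gradients satisfy \eqref{eq:LS}, vanish at the same single interior point, and have the same Taylor series there. One has quadratic growth at $\bar u$. For the other, $\bar u$ is not a local minimizer (Corollary~\ref{cor:jets}).
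\end{enumerate}

We briefly review related work. Condition \eqref{eq:LS} is standard in the numerical analysis and the second-order analysis of bang-bang problems, see \cite{DH,CWW}. The sufficient conditions in \cite{CWW} allow for critical zeros of $\varphi$, but they are not necessary. Formula \eqref{eq:classical} rests on an expansion of the $L^1$-norm from \cite{CM}. It was extended to more general integrands in \cite{WW22} and strengthened to a Fr\'echet differentiability result for the signum function in \cite{WW25}. Both of these papers require a non-vanishing gradient on the relevant level sets. Our analysis comes down to the behavior of the volumes $|\{0<\varphi<s\}|$. For analytic functions, this is a classical subject \cite{AGV,CLR}, and the analytic case of (i) is a short consequence of known results. Smooth functions of two variables are studied in \cite{Greenblatt}. That flat terms of the type $e^{-1/|x|^p}$ can alter such asymptotics is known from the theory of oscillatory integrals and local zeta functions, see Kamimoto and Nose \cite{KN1,KN2}, and we borrow this idea for $d\geq 4$. The main work below is to show that, at the order $s$ which governs the curvature, nothing of this kind can happen for $d\le3$, however degenerate the zeros of $\varphi$ are.

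The paper is organized as follows. Section~\ref{sec:notation} fixes the setting and recalls what we need from \cite{CW}. Section~\ref{sec:level} expresses $Q$ through limits of rescaled level sets. In Section~\ref{sec:calc}, we calculate these limits and prove (i). The examples behind (ii) and (iii) are constructed in Section~\ref{sec:counter}. Section~\ref{sec:pde} applies both parts to semilinear elliptic control, and Section~\ref{sec:conclusion} closes with an open question.

\section{Notation and Known Results}\label{sec:notation}

We write $|A|=\LL^d(A)$ for the Lebesgue measure, $\HH^k$ for the Hausdorff measures, $B_r(x)$ for open balls, and $h=h^+-h^-$ for the Jordan decomposition. Matrices carry the operator norm, and $\lesssim$ denotes an inequality up to a constant factor.

\begin{assumption}[Standing Assumptions]
The set $\Omega\subset\R^d$ is a bounded domain, and $C$ is regarded as a subset of $\MM(\Omega)=C_0(\Omega)^\star$. The pair $(\bar u,\varphi)\in C\times C_0(\Omega)$ is stationary, i.e., $\bar u=-\sign\varphi$ a.e.\ in $\Omega\setminus Z$.
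\end{assumption}

Put $w_\pm:=(1\mp\bar u)/2$. For $t>0$, we have $\bar u+th\in C$ if and only if $h$ is a function with $h^\pm\le 2w_\pm/t$, and in this case $\dual\varphi h=\int|\varphi||h|\dd x$. We call a sequence $(t_k,h_k)$ \emph{feasible} if $t_k\searrow0$ and $\bar u+t_kh_k\in C$. The directional curvature functional is
\[
Q(h):=\inf\Big\{\liminf_{k\to\infty}\frac2{t_k}\dual\varphi{h_k} : (t_k,h_k)\text{ feasible},\ h_k\ws h\Big\}\in[0,\infty].
\]
This is \cite[Definition 3.1]{CW} with $h_k=h+t_kr_k/2$, extended by $\infty$ outside the critical cone.

An objective $J\colon C\to\R$ is called \emph{admissible} if there is a bounded bilinear form $J''$ on $\MM(\Omega)$ such that $h\mapsto J''h^2$ is sequentially weak-$\star$ continuous and
\begin{equation}\label{eq:taylor}
J(\bar u+t_kh_k)=J(\bar u)+t_k\dual\varphi{h_k}+\tfrac12t_k^2J''h_k^2+o(t_k^2)
\end{equation}
for all feasible sequences with weak-$\star$ convergent $h_k$. It has \emph{quadratic growth} if there is a $c>0$ with $J(u)\ge J(\bar u)+c\|u-\bar u\|_{L^1}^2$ for all $u\in C$ that are close to $\bar u$ in $L^1(\Omega)$. For admissible objectives, the non-degeneracy condition of \cite{CW} reads
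\begin{equation}\label{eq:NDC}\tag{NDC}
\liminf_{k\to\infty}\dual\varphi{h_k}/t_k>0\quad\text{for all feasible $(t_k,h_k)$ with $h_k\ws0$ and $\|h_k\|_{L^1}=1$}.
\end{equation}
It follows from \eqref{eq:LS} by \cite[Lemma 6.3]{CW}. By \eqref{eq:taylor}, it is also necessary for quadratic growth. Hence, \cite[Theorems 4.3 and 4.5]{CW} take the following form.

\begin{theorem}[Abstract Second-Order Conditions]\label{thm:CW}
An admissible objective has quadratic growth if and only if \eqref{eq:NDC} holds and $Q(h)+J''h^2>0$ for all $h\in\MM(\Omega)\setminus\{0\}$. If $\bar u$ is a local minimizer in $L^1(\Omega)$, then $Q(h)+J''h^2\ge0$ for all $h$.
\end{theorem}

\section{Curvature and Level-Set Measures}\label{sec:level}

The room that is available for cheap upward and downward perturbations of $\bar u$ is described by
\[
\nu_s^\pm:=s^{-1}w_\pm\I_{\{|\varphi|<s\}}\LL^d,\qquad s>0.
\]
Without \eqref{eq:LS}, these measures may blow up. We therefore use the following notion of convergence.

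\begin{definition}\label{def:conv}
Let $\nu$ be a Borel measure on $\Omega$ with values in $[0,\infty]$. We denote by $D(\nu)$ the relatively closed set of points all of whose neighborhoods have infinite measure. We write $\nu_s\to\nu$ if $\nu_s(U)\to\infty$ for every open $U$ that meets $D(\nu)$, and $\int\psi\dd\nu_s\to\int\psi\dd\nu$ for all $\psi\in C_c(\Omega\setminus D(\nu))$. For $0\le\mu\in\MM(\Omega)$, we set
\[
E_\nu(\mu):=\frac12\int_{\Omega\setminus D(\nu)}g^2\dd\nu\qquad\text{if $\mu=g\nu$ on $\Omega\setminus D(\nu)$},
\]
and $E_\nu(\mu):=\infty$ if there is no such density $g$.
\end{definition}

The Riesz representation theorem in $L^2(\Omega\setminus D(\nu),\nu)$ yields
\begin{equation}\label{eq:dual}
E_\nu(\mu)=\sup\Big\{2\int v\dd\mu-2\int v^2\dd\nu : 0\le v\in C_c(\Omega\setminus D(\nu))\Big\}.
\end{equation}
In particular, $E_\nu$ is convex and non-decreasing. The next lemma adapts the duality argument and the layer construction of \cite[Lemmas 6.8 and 6.10]{CW}.

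\begin{lemma}\label{lem:gamma}
Let $t_k\searrow0$, and suppose that there are measures $\nu^\pm$ with $\nu^\pm_{at_k}\to\nu^\pm$ for every $a>0$.
\begin{enumerate}
\item If $(t_k,h_k)$ is feasible and $h_k^\pm\ws\mu^\pm$, then $\liminf_k\frac2{t_k}\dual\varphi{h_k}\ge E_{\nu^+}(\mu^+)+E_{\nu^-}(\mu^-)$.
\item For all $h\in\MM(\Omega)$, we have $Q(h)\le E_{\nu^+}(h^+)+E_{\nu^-}(h^-)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat the two signs separately and abbreviate $w=w_\pm$, $\nu=\nu^\pm$, $D=D(\nu)$. By assumption,
\begin{equation}\label{eq:product}
\frac1{t_k}\int_\Omega G\Big(x,\frac{|\varphi(x)|}{t_k}\Big)w(x)\dd x\to\int\!\!\int_0^\infty G(x,\tau)\dd\tau\dd\nu(x)
\end{equation}
holds for $G(x,\tau)=\psi(x)\I_{[0,a)}(\tau)$ with $\psi\in C_c(\Omega\setminus D)$. Uniform approximation gives \eqref{eq:product} for continuous $G$ with compact support in $(\Omega\setminus D)\times[0,\infty)$. It then also holds for bounded Borel functions with such a support that are continuous $\nu\otimes\LL^1$-a.e.

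For $0\le v\in C_c(\Omega\setminus D)$, the bound $h_k^\pm\le2w/t_k$ and \eqref{eq:product} imply
\[
\frac2{t_k}\int|\varphi|h_k^\pm\dd x\ge2\int vh_k^\pm\dd x-\frac4{t_k}\int\Big(v-\frac{|\varphi|}{t_k}\Big)^+w\dd x\to2\int v\dd\mu^\pm-2\int v^2\dd\nu .
\]
Together with \eqref{eq:dual}, this proves (i).

For (ii), consider first $\mu=g\nu+\sum_{i=1}^na_i\delta_{p_i}$ with $0\le g\in C_c(\Omega\setminus D)$, $a_i>0$ and $p_i\in D$. By \eqref{eq:product}, the functions $g_k:=\frac{2w}{t_k}\I_{\{|\varphi|<t_kg/2\}}$ converge weak-$\star$ to $g\nu$, their masses converge to that of $g\nu$, and their costs $\frac2{t_k}\int|\varphi|g_k\dd x$ tend to $\frac12\int g^2\dd\nu$. For small $\varepsilon$, the balls $B_\varepsilon(p_i)$ are disjoint from each other and from $\supp g$. The mass of $\frac{2w}{t_k}\I_{B_\varepsilon(p_i)\cap\{|\varphi|<\varepsilon t_k\}}$ tends to infinity. For large $k$, we may therefore scale this function down to mass $a_i$ and add it to $g_k$, at a cost of at most $2\varepsilon a_i$. The sum still lies between $0$ and $2w/t_k$.

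Every $\mu\ge0$ with $E_\nu(\mu)<\infty$ is a weak-$\star$ limit of measures of the above form, with convergence of the masses and of $E_\nu$. We apply this to $h^+$ and $h^-$ and subtract the resulting functions. The difference is feasible, and the costs add up. Since the weak-$\star$ topology is metrizable on bounded sets, a diagonal argument gives (ii).
\end{proof}

\begin{proposition}\label{prop:rep}
Suppose that $\nu_s^\pm\to\nu^\pm$ as $s\searrow0$. Then $Q$ is convex and local, with
\begin{equation}\label{eq:rep}
Q(h)=E_{\nu^+}(h^+)+E_{\nu^-}(h^-)\qquad\forall h\in\MM(\Omega).
\end{equation}
Moreover, \eqref{eq:NDC} is equivalent to
\begin{equation}\label{eq:sep}
D(\nu^+)\cap D(\nu^-)=\emptyset\quad\text{and}\quad|\{|\varphi|<s\}\setminus K|=O(s)\text{ for some compact }K\subset\Omega .
\end{equation}
\end{proposition}

\begin{proof}
If $h_k\ws h$, then all weak-$\star$ accumulation points $\mu^\pm$ of $h_k^\pm$ satisfy $\mu^\pm\ge h^\pm$. Thus, Lemma~\ref{lem:gamma} gives \eqref{eq:rep}, whose right-hand side is convex and local.

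Assume that \eqref{eq:sep} holds and that $(t_k,h_k)$ violates \eqref{eq:NDC}. Along a subsequence, $\dual\varphi{h_k}/t_k\to0$, and $h_k^+$ and $h_k^-$ have a common limit $\mu$. By Lemma~\ref{lem:gamma}(i), $\mu$ is concentrated on $D(\nu^+)\cap D(\nu^-)$. Hence, $\mu=0$ and $\int_K|h_k|\dd x\to0$. For every $a>0$, we further have
\[
\int_{\Omega\setminus K}|h_k|\dd x\le\frac2{t_k}|\{|\varphi|<at_k\}\setminus K|+\frac{\dual\varphi{h_k}}{at_k}\lesssim a+o(1).
\]
This contradicts $\|h_k\|_{L^1}=1$.

Conversely, let $p\in D(\nu^+)\cap D(\nu^-)$. Choose $s_k$ with $t_k:=ks_k\searrow0$ and $\nu_{s_k}^\pm(B_{1/k}(p))\ge k$. By Lyapunov's convexity theorem, $B_{1/k}(p)\cap\{|\varphi|<s_k\}$ splits into disjoint sets $A^\pm$ with $\nu^\pm_{s_k}(A^\pm)\ge k/2$. We scale both functions $2w_\pm\I_{A^\pm}/t_k$ down to mass $1/2$ and call their difference $h_k$. If the second condition in \eqref{eq:sep} fails, we instead choose $s_k$ with $t_k:=ks_k\searrow0$ and sets $A_k\subset\{|\varphi|<s_k\}$ of measure $t_k$ that leave every compact subset of $\Omega$. We then put $h_k:=\pm\I_{A_k}/t_k$, with the plus sign where $\bar u\le0$. In both cases, $(t_k,h_k)$ is feasible, $\|h_k\|_{L^1}=1$, $h_k\ws0$, and $\dual\varphi{h_k}/t_k\le1/k$.
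\end{proof}

\section{Calculation of the Curvature Functional}\label{sec:calc}

Define $\sigma_s=\sigma_s[\varphi]:=s^{-1}\I_{\{0<\varphi<s\}}\LL^d$. Since
\begin{equation}\label{eq:split}
\nu_s^\pm=\sigma_s[\pm\varphi]+s^{-1}w_\pm\I_Z\LL^d,
\end{equation}
it remains to find the limit of $\sigma_s$. We call $p\in Z$ a \emph{critical zero} if $\nabla\varphi(p)=0$. Up to and including Proposition~\ref{prop:limit}, we impose the following assumption. It is slightly weaker than the first row of \eqref{eq:table}, which will be useful in Section~\ref{sec:pde}.

\begin{assumption}[Regularity for $d\le3$]\label{asm:reg}
We have $d\le3$ and $\varphi\in C^d(\Omega)$. If $d=3$, then at every critical zero $p$ with $\operatorname{rank}D^2\varphi(p)=1$ there is a polynomial $T$ with $\varphi(x)=T(x)+o(|x-p|^4)$.
\end{assumption}

\subsection{The Limit Measure}

Let $Z_1:=Z\cap\{\nabla\varphi\neq0\}$. For $d\ge2$, let $Z_2$ consist of the critical zeros at which $D^2\varphi$ is positive semidefinite of rank two, and denote its positive eigenvalues by $\lambda_1,\lambda_2$. Let $F$ be the set of critical zeros with $D^2\varphi=0$, which we call \emph{flat}. For $d=1$, we put $Z_2:=\emptyset$ and let $F$ be the set of all critical zeros. Note that $F$ is relatively closed.

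Suppose that $d=3$ and that $p$ is a critical zero whose Hessian is positive semidefinite of rank one. Choose orthonormal coordinates $(x_1,x')$ centered at $p$ with $D^2\varphi(p)=\lambda e_1e_1^\top$. There are forms $b_i$ of degree $i$ such that
\begin{equation}\label{eq:jet}
\varphi(x)=\tfrac\lambda2x_1^2+x_1b_2(x')+b_3(x')+b_4(x')+o(|x'|^4)\qquad\text{for }x_1=O(|x'|^2).
\end{equation}
We set $q:=b_4-b_2^2/(2\lambda)$. The form $6b_3$ is the restriction of $D^3\varphi(p)$ to $\ker D^2\varphi(p)$.

\begin{definition}\label{def:sigma}
The weight $m(p)\in[0,\infty]$ of a point $p\in\Omega$ is zero except in the following cases.
\begin{enumerate}
\item If $p\in F$ and $\{\varphi>0\}$ has positive upper Lebesgue density at $p$, then $m(p):=\infty$.
\item If $d=2$ and $p$ is a critical zero with a positive semidefinite Hessian of rank one, then $m(p):=\infty$.
\item If $d=3$, $p$ is a critical zero with a positive semidefinite Hessian of rank one, and $b_3=0$, then
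$m(p):=\pi\int_{S^1}(8\lambda q)^{-1/2}\dd\HH^1$ if $q>0$ on $S^1$, and $m(p):=\infty$ otherwise.
\end{enumerate}
We define
\[
\sigma=\sigma[\varphi]:=\underbrace{\frac1{|\nabla\varphi|}\HH^{d-1}|_{Z_1}}_{=:\sigma^1}+\underbrace{\frac{2\pi}{\sqrt{\lambda_1\lambda_2}}\HH^{d-2}|_{Z_2}}_{=:\sigma^2}+\sum_{p\in\Omega}m(p)\delta_p .
\]
\end{definition}

We will prove that $\sigma_s\to\sigma$. The difficulty is to exclude that further mass concentrates at the remaining critical zeros, which need not be isolated or of finite order. In each case, we do this by dominating $\sigma_s$, uniformly in $s$, in terms of the measure $\sigma^1$ of nearby regular zeros.

\subsection{Zeros That Are Not Flat}

We begin with an estimate in one variable. It says that a function resembling a cubic can be small on a long interval only if it is moderately negative nearby.

\begin{lemma}\label{lem:cubic}
Let $I$ be a compact subinterval of a bounded open interval $I_0$, and let $g\in C^3(I_0)$ satisfy $0<\kappa\le g'''\le2\kappa$. Then, with a constant that depends only on $\kappa$ and $\dist(I,\partial I_0)$,
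\[
s^{-1/2}|\{y\in I:|g(y)|\le s\}|\lesssim1+\int_{I_0\cap\{g<0\}}|g|^{-1/2}\dd y\qquad\forall s>0.
\]
\end{lemma}

\begin{proof}
Since $g'$ has at most two zeros, the set on the left consists of at most three intervals. Let the longest one have length $l>0$ and midpoint $y_0$. A third divided difference shows that $l^3\lesssim s$. Thus, the quadratic Taylor polynomial of $g$ at $y_0$ is $O(s)$ on this interval, and $|g^{(i)}(y_0)|\lesssim sl^{-i}$ for $i=0,1,2$. With $r:=s/l^2\gtrsim l$, we obtain $|g^{(i)}(y_0)|\lesssim r^{3-i}$. By Taylor's formula, there is an $M=M(\kappa)$ such that
\[
0<-g(y)\lesssim r^3\qquad\text{for all }y\in I_0\cap[y_0-2Mr,\,y_0-Mr].
\]
If $2Mr<\dist(I,\partial I_0)$, the integral in the assertion is therefore $\gtrsim r^{-1/2}=l/\sqrt s$. Otherwise, $l/\sqrt s=r^{-1/2}\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:nonflat}
Let $p\in\Omega\setminus F$. If $m(p)=\infty$, then $\sigma_s(U)\to\infty$ for every neighborhood $U$ of $p$. Otherwise, $p$ has arbitrarily small open neighborhoods $V$ such that
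\[
\liminf_{s\searrow0}\int\psi\dd\sigma_s\ge\int\psi\dd\sigma\qquad\text{for all }0\le\psi\in C_c(V),
\]
and such that $\int\psi\dd\sigma_s\to\int\psi\dd\sigma$ if $\sigma(V)<\infty$.
\end{lemma}

\begin{proof}
The case $\varphi(p)\ne0$ is trivial. If $\nabla\varphi(p)\ne0$, the claim follows by using $\varphi$ as a coordinate. So let $d\in\{2,3\}$, and let $p=0$ be a critical zero with $D^2\varphi(0)\ne0$.

Step 1 (Normal Form): Rotate the coordinates so that $e_1$ is an eigenvector of $D^2\varphi(0)$ with eigenvalue $\lambda\neq0$. We take $\lambda<0$ whenever this is possible, and $\pm$ denotes the sign of $\lambda$. Near $0$, the equation $\partial_1\varphi=0$ defines a $C^{d-1}$-graph $x_1=\xi(x')$ with $\nabla\xi(0)=0$. The function $f(x'):=\varphi(\xi(x'),x')$ is of class $C^d$, because $\nabla f=\nabla_{x'}\varphi(\xi,\cdot)$. Its Hessian is the Schur complement of $\partial_1^2\varphi$ in $D^2\varphi$. With $X:=\sign(x_1-\xi)|\varphi-f|^{1/2}$, we have
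\[
\varphi=f(x')\pm X^2 .
\]
By Taylor's formula, $\partial_1X$ is continuous and equals $(|\partial_1^2\varphi|/2)^{1/2}$ on $\{X=0\}$. We may thus use $(X,x')$ as coordinates, with $\mathrm dx=j\dd X\dd x'$ and $j:=1/\partial_1X$. Let $V:=\{|X|<\delta,\ x'\in V'\}$, where $\delta$ is small and $V'$ is a neighborhood of $0$ on which $|f|<\delta^2$. Then $j$ and $1/j$ are bounded on $V$. We write $\Psi:=\psi j$ and extend this function by zero.

Step 2 (Regular Zeros): The set $Z_1\cap\{X=0\}$ is a manifold of dimension $d-2$. On the rest of $Z_1\cap V$, we have $\mathrm d\HH^{d-1}/|\nabla\varphi|=\mathrm dx'/|\partial_1\varphi|$. Consequently,
\begin{equation}\label{eq:sigma1}
\int\psi\dd\sigma^1=\int_{\{\pm f<0\}}\frac{\Psi(\sqrt{|f|},x')+\Psi(-\sqrt{|f|},x')}{2\sqrt{|f|}}\dd x',
\end{equation}
and $\sigma^1(V)<\infty$ implies that $|f|^{-1/2}$ is integrable over $V'\cap\{\pm f<0\}$. For $x'$ in this set, the quantity $s^{-1}\int_{\{0<f\pm X^2<s\}}\Psi\dd X$ converges to the integrand in \eqref{eq:sigma1} and is bounded by $2\|\Psi\|_\infty|f|^{-1/2}$. By Fatou's lemma and dominated convergence, both assertions hold for the part of $\sigma_s$ over $\{\pm f<0\}$ and the measure $\sigma^1$.

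If $\lambda<0$, this part is all of $\sigma_s$, and $\sigma=\sigma^1$ on $V$, so we are done. From now on, $D^2\varphi(0)$ is positive semidefinite, and we have to compare $\int\psi\dd\sigma^2+\sum_x m(x)\psi(x)$ with
\[
R_s:=\frac1s\int_{\{f\ge0\}}\int_{\{X^2<s-f\}}\Psi\dd X\dd x' .
\]

Step 3 (Quadratic and Cubic Behavior of $f$): Suppose that $D^2f(0)\ne0$, or that $d=3$ and $D^3f(0)\ne0$. After a rotation, we may assume that $x'=(y,z)$, that $V'=I_0\times I_1$, and that $\kappa\le\partial_y^nf\le2\kappa$ on $V'$ for some $\kappa>0$ and $n\in\{2,3\}$. For $d=2$, the variable $z$ is absent and $n=2$.

There are no atoms of $\sigma$ in $V$. Indeed, at a critical zero of rank one, we have $D^2f=0$ and thus $n=3$. There, the vector $v=(\partial_y\xi,1,0)$ lies in $\ker D^2\varphi$, and $D^3\varphi[v,v,v]=\partial_y^3f\ne0$.

Let $R_s(z)$ be the contribution of the slice at height $z$ to $R_s$. Put $g:=f(\cdot,z)$ and $L(z):=\int_{\{g<0\}}|g|^{-1/2}\dd y$. With a compact interval $I\subset I_0$ that depends only on $\supp\psi$, we have
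\begin{equation}\label{eq:dom}
R_s(z)\lesssim s^{-1/2}|\{y\in I:|g|\le s\}|\lesssim1+L(z).
\end{equation}
This is Lemma~\ref{lem:cubic} for $n=3$, and it follows from $g''\ge\kappa$ for $n=2$. The function $g$ has at most three zeros. A simple zero contributes $O(\sqrt s)$ to $R_s(z)$, and a double zero with $g''<0$ contributes nothing. Near a double zero with $g''>0$, the domain of integration is asymptotically an ellipse of area $\pi s\sqrt{2/g''}$. Hence,
\[
\liminf_{s\searrow0}R_s(z)\ge R(z):=\sum_{y:\ g=g'=0<g''}\pi\sqrt{2/g''(y)}\;\Psi(0,y,z),
\]
and $R_s(z)\to R(z)$ unless $g$ has a triple zero. A triple zero forces $L(z)=\infty$. If $\sigma(V)<\infty$, then $L$ is integrable by Step 2, and \eqref{eq:dom} gives $R_s\to\int R\dd z$. In any case, $\liminf R_s\ge\int R\dd z$.

It remains to show that $\int R\dd z=\int\psi\dd\sigma^2$. Each summand of $R$ equals $2\pi\psi\,(\partial_1^2\varphi\,f_{yy})^{-1/2}$. For $d=2$, this is the claim. For $d=3$, the sum runs over the zeros of $\varphi$ on the $C^1$-curve $\Gamma:=\{X=0,\ f_y=0,\ f_{yy}>0\}$, which is locally parametrized by $z$. The first two derivatives of $f$ along $\Gamma$ are $f_z$ and $\det D^2f/f_{yy}$. Both vanish at non-isolated points of $\Gamma\cap Z$, so these points belong to $Z_2$. Conversely, at a point of $(Z_2\cap V)\setminus\Gamma$, we have $f_{yy}=f_{yz}=0<f_{zz}$ and $n=3$. Such a point is a regular, and hence isolated, zero of the map $(f_z,f_{yy})$. Thus, $\Gamma\cap Z$ and $Z_2\cap V$ differ by a countable set. On $\Gamma\cap Z_2$, the unit tangent $\tau$ of $\Gamma$ spans $\ker D^2\varphi$, so the adjugate of $D^2\varphi$ is $\lambda_1\lambda_2\tau\tau^\top$. In particular, $\partial_1^2\varphi\,f_{yy}=\lambda_1\lambda_2\tau_3^2$. Since $\mathrm dz=|\tau_3|\dd\HH^1$ on $\Gamma$, the claim follows.

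Step 4 (The Remaining Case): Now $f=q+o(|x'|^{2d-2})$. For $d=3$, this follows from \eqref{eq:jet} with $b_3=0$, since $\xi=O(|x'|^2)$ minimizes $\varphi(\cdot,x')$. For $d=2$, it holds with $q:=0$. We scale $X$ by $s^{1/2}$ and $x'$ by $s^{1/(2d-2)}$, which has Jacobian $s$. Fatou's lemma yields
\[
\liminf_{s\searrow0}\sigma_s(U)\ge\sqrt{2/\lambda}\;|\{0<X^2+q(x')<1\}|
\]
for every neighborhood $U$ of $0$. The right-hand side equals $m(0)$. For $d=2$, this is clear. For $d=3$, we use polar coordinates in $x'$. A direction $\omega\in S^1$ contributes $\frac\pi4q(\omega)^{-1/2}$ to the volume if $q(\omega)>0$, and it contributes $\infty$ otherwise. If $q\ge0$ has a zero on $S^1$, this zero is at least double, and the integral over $S^1$ diverges. Finally, if $q>0$ on $S^1$, then $f\gtrsim|x'|^4$. In this case, $0$ is the only zero of $\varphi$ in a small $V$, and dominated convergence gives $\int\psi\dd\sigma_s\to m(0)\psi(0)$.
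\end{proof}

\subsection{Flat Zeros}

No normal form is available at flat zeros. We use instead that the measures $\sigma_s$ are invariant, up to a change of $s$, under the scaling $\varphi\mapsto r^{-d}\varphi(r\,\cdot)$. The next proof contains a variant of De Giorgi's isoperimetric argument.

\begin{lemma}\label{lem:flatinf}
If $p\in F$ and $m(p)=\infty$, then $\sigma_s(U)\to\infty$ for every neighborhood $U$ of $p$.
\end{lemma}

\begin{proof}
Suppose first that $d=3$ and that the cubic Taylor form $P$ of $\varphi$ at $p$ is not zero. Scaling and Fatou's lemma give
\[
\liminf_{s\searrow0}\sigma_s(U)\ge|\{0<P<1\}|=\frac16\int_{S^2}|P|^{-1}\dd\HH^2 .
\]
If $P(e)\ne0$, then the odd Lipschitz function $P$ has a zero in the interior of every meridian from $e$ to $-e$. Hence, the integral is infinite.

In all other cases, the derivatives of $\varphi$ up to order $d$ vanish at $p$. Fix $\theta\in(0,1/2]$ below the upper density of $\{\varphi>0\}$, and let $\varepsilon>0$. Choose $B_{r_0}(p)\subset U$ such that $\{\varphi>0\}$ fills more than the fraction $\theta$ of this ball, and such that $|\varphi|\le\varepsilon r^d$ and $|\nabla\varphi|\le\varepsilon r^{d-1}$ on $B_r(p)$ for all $r\le r_0$. For small $s$, continuity provides a ball $B=B_r(p)$, $r<r_0$, with $|B\cap\{\varphi\ge s\}|=\theta|B|$. In particular, $s\le\varepsilon r^d$. Let $A:=B\cap\{0<\varphi<s\}$. If $|A|\ge|B|/4$, then $\sigma_s(B)\gtrsim1/\varepsilon$. Otherwise, $v:=\min(\varphi^+,s)$ vanishes on a quarter of $B$, and Poincar\'e's inequality gives
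\[
s\theta|B|\le\int_Bv\dd x\lesssim r\int_B|\nabla v|\dd x\le\varepsilon r^d|A| .
\]
In both cases, $\sigma_s(U)\gtrsim\theta/\varepsilon$ with a constant that depends only on $d$. As $\varepsilon$ was arbitrary, the claim follows.
\end{proof}

For the other flat zeros, we use a covering by balls whose radii are adapted to the derivatives of $\varphi$, a device that is familiar from \cite{FP}.

\begin{lemma}\label{lem:flatfin}
Let $p\in F\setminus D(\sigma)$ and $N_\delta:=\{\dist(\cdot,F)<\delta\}$. Then $p$ has a neighborhood $V$ with
\[
\lim_{\delta\searrow0}\ \sup_{s>0}\sigma_s(V\cap N_\delta)=0 .
\]
\end{lemma}

\begin{proof}
Let $W\Subset\Omega$ be a ball around $p$ with $\sigma(W)<\infty$. Then $\Omega_+:=\{\varphi>0\}$ has density zero at all points of $F\cap W$. In particular, $D^d\varphi(p)=0$ also for $d=3$. Define
\[
\rho(x):=\max_{0\le i<d}|D^i\varphi(x)|^{1/(d-i)},\qquad\theta(x,r):=\frac{|\Omega_+\cap B_r(x)|}{|B_r(x)|}.
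\]
We have $\rho>0$ on $\Omega_+$, $\rho=0$ on $F$, and $\rho(x)=o(|x-p|)$.

Step 1 (The Set $\Omega_+$ Is Thin at the Scale $\rho$): At a critical zero with a non-zero semidefinite Hessian, the density of $\Omega_+$ is zero or one. The critical zeros with an indefinite Hessian lie on countably many $C^1$-manifolds of dimension $d-2$. Hence, the essential boundary of $\Omega_+$ in $W$ is contained in $Z_1$ up to an $\HH^{d-1}$-null set. By Federer's criterion \cite[4.5.6, 4.5.11]{Federer}, the perimeter of a set in a ball is bounded by the $\HH^{d-1}$-measure of its essential boundary in that ball. For $B=B_r(x)\subset W$, Poincar\'e's inequality in $BV(B)$ therefore gives
\[
\min(\theta,1-\theta)\lesssim r^{1-d}\,\HH^{d-1}(Z_1\cap B)\le r^{1-d}\sup_B|\nabla\varphi|\;\sigma^1(B).
\]
If $r\ge\rho(x)$, then $\sup_B|\nabla\varphi|\lesssim r^{d-1}$ by Taylor's formula. For small $r_0$, we conclude that $\min(\theta,1-\theta)\lesssim\sigma^1(B_{2r_0}(p))$ on the set
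\[
\{(x,r):|x-p|<r_0,\ \rho(x)\le r\le r_0,\ r>0\}.
\]
This set is connected, and $\theta$ is continuous on it. Both $\sigma^1(B_{2r_0}(p))$ and $\theta(p,r_0)$ tend to zero with $r_0$. It follows that
\begin{equation}\label{eq:thin}
\theta(x,\rho(x))\to0\qquad\text{as }\Omega_+\ni x\to p .
\end{equation}

Step 2 (Blow-Up): For $x\in\Omega_+$, put $\varphi_x(\eta):=\rho(x)^{-d}\varphi(x+\rho(x)\eta)$. Every sequence in $\Omega_+$ with limit $p$ has a subsequence along which $\varphi_x$ converges in $C^d(\overline{B_1(0)})$ to a polynomial $P$ of degree less than $d$, with $\max_{i<d}|D^iP(0)|=1$ and $P(0)\ge0$. By \eqref{eq:thin}, $P\le0$ on $B_1(0)$. Thus, $P(0)=0$ and $\nabla P(0)=0$. For $d\le2$, this is impossible. Then $\Omega_+$ does not accumulate at $p$, and the lemma is proved.

For $d=3$, we obtain $P(\eta)=-\frac12\eta^\top A\eta$ with a positive semidefinite matrix $A$ of norm one. This has two consequences for all $x\in\Omega_+$ in a small ball $V$ around $p$. First,
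\begin{equation}\label{eq:slow}
\tfrac12\rho(x)\le\rho\le2\rho(x)\qquad\text{on }B_{\rho(x)}(x)\subset W .
\end{equation}
Second, after a rotation that depends on $x$, we have $-2\le\partial_1^2\varphi_x\le-\frac12$ on the cylinder $\{|\eta_1|\le\frac12,\ |\eta'|\le\frac12\}$, and $\varphi_x<0$ on its two ends.

Let $g$ be the restriction of $\varphi_x$ to a segment in the direction $e_1$ that joins these ends, and suppose that $M:=\max g>0$. Then $g$ has two simple zeros, and $M-g\le(g')^2\le4(M-g)$. Hence,
\[
\frac{|\{0<g<s\}|}s\le\frac2s\int_0^{\min(s,M)}\frac{\mathrm d\tau}{\sqrt{M-\tau}}\le\frac4{\sqrt M}\le4\sum_{g=0}\frac1{|g'|}\qquad\forall s>0 .
\]
We integrate over $\eta'$ and scale back. Since the cylinder lies between $B_{1/2}(0)$ and $B_1(0)$, we get
\begin{equation}\label{eq:ball}
\sigma_s\big(B_{\rho(x)/2}(x)\big)\le4\,\sigma^1\big(B_{\rho(x)}(x)\big)\qquad\forall s>0,\ x\in\Omega_+\cap V .
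\end{equation}

Step 3 (Covering): By Vitali's lemma, there are points $x_i\in\Omega_+\cap V\cap N_\delta$ such that the balls $B_{\rho(x_i)/10}(x_i)$ are disjoint and the balls $B_{\rho(x_i)/2}(x_i)$ cover this set. By \eqref{eq:slow}, those balls $B_{\rho(x_i)}(x_i)$ that contain a given point have comparable radii, so their number is bounded by an absolute constant. Also by \eqref{eq:slow}, none of these balls meets $F$, so they lie in $N_{2\delta}$. Summing \eqref{eq:ball}, we find $\sigma_s(V\cap N_\delta)\lesssim\sigma^1(W\cap N_{2\delta})$. The right-hand side tends to $\sigma^1(W\cap F)=0$ as $\delta\searrow0$.
\end{proof}

\begin{proposition}\label{prop:limit}
Under Assumption~\ref{asm:reg}, we have $\sigma_s\to\sigma$ in the sense of Definition~\ref{def:conv}.
\end{proposition}

\begin{proof}
Let $U$ be an open set that meets $D(\sigma)$. If $U$ contains a point of infinite weight, then $\sigma_s(U)\to\infty$ by Lemmas~\ref{lem:nonflat} and~\ref{lem:flatinf}. Otherwise, $\sigma(U\cap F)=0$. Then Lemma~\ref{lem:nonflat}, a partition of unity and monotone convergence give $\liminf\sigma_s(U)\ge\sigma(U\setminus F)=\infty$.

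Lemma~\ref{lem:nonflat} and a partition of unity also give $\int\psi\dd\sigma_s\to\int\psi\dd\sigma$ for continuous $\psi$ with compact support in $\Omega\setminus(D(\sigma)\cup F)$. A general $\psi\in C_c(\Omega\setminus D(\sigma))$ is reduced to this case by a cut-off in $N_\delta$. By Lemma~\ref{lem:flatfin} and $\sigma(F\setminus D(\sigma))=0$, the error tends to zero with $\delta$, uniformly in $s$.
\end{proof}

\subsection{Local No-Gap Second-Order Conditions}

We can now establish the first row of \eqref{eq:table}.

\begin{theorem}[Local Curvature at the Regularity Thresholds]\label{thm:main}
Suppose that Assumption~\ref{asm:reg} holds, or that $d$ is arbitrary and $\varphi$ is real analytic in $\Omega$. Then the limits $\nu^\pm$ of $\nu_s^\pm$ exist, and $Q$ is the convex, local functional
\[
Q(h)=E_{\nu^+}(h^+)+E_{\nu^-}(h^-).
\]
Under Assumption~\ref{asm:reg}, the limits are given in terms of Definition~\ref{def:sigma} by
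\[
\nu^\pm=\sigma[\pm\varphi]+\infty\cdot\LL^d|_{Z\cap\{\pm\bar u<1\}}.
\]
In both cases, an admissible objective has quadratic growth if and only if \eqref{eq:sep} holds and
\[
E_{\nu^+}(h^+)+E_{\nu^-}(h^-)+J''h^2>0\qquad\forall h\in\MM(\Omega)\setminus\{0\}.
\]
\end{theorem}

\begin{proof}
On every open set, the mass of the last term in \eqref{eq:split} is either zero or tends to infinity. In view of Theorem~\ref{thm:CW} and Propositions~\ref{prop:rep} and~\ref{prop:limit}, it only remains to show that $\sigma_s$ converges if $\varphi$ is analytic.

For a closed box $S\subset\Omega$, the sets $S\cap\{0<\varphi<s\}$ form a bounded, globally subanalytic family. By \cite{CLR}, the volume of the members of such a family is a polynomial in globally subanalytic functions of $s$ and their logarithms. Thus, $s\mapsto\sigma_s(S)$ is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$, see \cite{DM}. It is therefore monotone near zero and has a limit in $[0,\infty]$. Let $D$ be the relatively closed set of points that are not interior to any box with a finite limit. Then $\sigma_s(U)\to\infty$ for all open $U$ that meet $D$, and $\sigma_s$ is locally bounded on $\Omega\setminus D$. Approximation by step functions shows that $\int\psi\dd\sigma_s$ converges for all $\psi\in C_c(\Omega\setminus D)$. The limit defines a Radon measure on $\Omega\setminus D$. Giving infinite mass to every point of $D$, we obtain a limit in the sense of Definition~\ref{def:conv}.
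\end{proof}

\begin{remark}~
\begin{enumerate}
\item Under \eqref{eq:LS}, the sets $D(\nu^\pm)$ are empty and \eqref{eq:sep} holds automatically. If $\nabla\varphi\ne0$ on $Z$, we recover \eqref{eq:classical}.
\item The additional terms do occur, also for polynomials. Let $d=3$. Near the origin, $\varphi=x_1^2+x_2^2$ gives $\nu^+=\pi\HH^1|_Z$, and $\varphi=x_1^2+(x_2^2+x_3^2)^2$ gives $\nu^+=\frac{\pi^2}2\delta_0$. In the second case, $Q(\delta_0)=\pi^{-2}$ and $Q(-\delta_0)=\infty$.
\end{enumerate}
\end{remark}

\section{Counterexamples below the Thresholds}\label{sec:counter}

We now turn to the second row of \eqref{eq:table}. The idea is to let the weights of several isolated zeros oscillate as $s\searrow0$. A perturbation of $\bar u$ can choose its size $t_k$ freely, but it has to use the same size at all zeros. This couples points that are far apart.

\begin{theorem}[Prescribed Curvature]\label{thm:counter}
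Let $\Omega$ be the unit ball in $\R^d$, let $p_1,\dots,p_N\in\Omega$ be distinct, and let $\gamma\colon\R\to(0,\infty)^N$ be smooth and periodic. There is a $\varphi\in C_0(\Omega)$ with $\varphi\ge0$, $Z=\{p_1,\dots,p_N\}$ and \eqref{eq:LS} that has the regularity of the second row of \eqref{eq:table} on $\overline\Omega$, and for which the curvature functional at $\bar u\equiv-1$ is
\begin{equation}\label{eq:min}
Q\Big(\sum_{i=1}^Na_i\delta_{p_i}\Big)=\frac12\min_{\tau\in\R}\sum_{i=1}^N\frac{a_i^2}{\gamma_i(\tau)}\qquad\text{for }a_1,\dots,a_N\ge0,
\end{equation}
with $Q=\infty$ on all other measures. For $d\ge4$, the Taylor series of $\varphi$ at the points $p_i$ do not depend on $\gamma$.
\end{theorem}

\begin{proof}
Step 1 (Local Models): Fix a component $\beta=\gamma_i$ and put $\ell(r):=\log\log(1/r)$. For small $y\in\R^n$, let
\[
G_n(y):=\frac{\omega_n|y|^n}{\beta(\ell(|y|))},\qquad G_n(0):=0,
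\]
where $\omega_n$ is the volume of the unit ball in $\R^n$. Near the origin of $\R^d$, define
\[
\phi(x):=\begin{cases}
G_d(x),&d=1,2,\\[2pt]
x_1^2+\big(\frac\pi2G_2(x_2,x_3)\big)^2,&d=3,\\[2pt]
x_1^2+x_2^2x_3^2+x_2^6+x_3^6+\exp\Big(-\dfrac{3}{\pi G_{d-3}(x_4,\dots,x_d)}\Big),&d\ge4,
\end{cases}
\]
where the exponential is extended by zero. The $k$-th derivatives of any power of $\beta(\ell(|y|))$ are $O(|y|^{-k})$. Hence, $\phi$ is of class $C^{0,1}$, $C^{1,1}$ and $C^{3,1}$ for $d=1,2,3$. For $d\ge4$, every derivative of the exponential term is $O(|y|^{-k}\exp(-c|y|^{3-d}))$ for some $k$ and $c>0$, where $y=(x_4,\dots,x_d)$. This term is therefore smooth, and its Taylor series vanishes on $\{y=0\}$. In all cases, $\phi>0$ except at the origin.

Step 2 (Volumes): We claim that, in a small ball around the origin,
\begin{equation}\label{eq:vol}
|\{\phi<s\}|\sim s\,\beta(\tau(s))\qquad\text{as }s\searrow0,
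\end{equation}
where $\tau(s):=\ell(r(s))$ and $r(s):=s$, $s^{1/2}$, $s^{1/4}$, $(\log\frac1s)^{-1/(d-3)}$ for $d=1$, $d=2$, $d=3$, $d\ge4$, respectively. Note that $\ell(cr)-\ell(r)\to0$ as $r\searrow0$, locally uniformly in $c>0$, and that $\beta$ is Lipschitz and bounded away from zero. The set $\{G_n<a\}$ lies between two balls whose radii are comparable to $a^{1/n}$. Consequently,
\begin{equation}\label{eq:volG}
|\{G_n<a\}|\sim a\,\beta(\ell(a^{1/n}))\qquad\text{as }a\searrow0 .
\end{equation}
This is \eqref{eq:vol} for $d\le2$. For $d=3$, we insert $a=\frac2\pi(s-x_1^2)^{1/2}$ and integrate over $|x_1|<\sqrt s$.

Let $d\ge4$. For $a\le b^2$, the set $S(a,b):=\{|x_2x_3|<a,\ |x_2|<b,\ |x_3|<b\}$ has area $4a(1+\log(b^2/a))$. For $0<\varepsilon<1/2$, we have
\[
S\big(\sqrt{(1-2\varepsilon)s},(\varepsilon s)^{1/6}\big)\subset\{x_2^2x_3^2+x_2^6+x_3^6<s\}\subset S\big(\sqrt s,s^{1/6}\big).
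\]
Thus, the area of the middle set is asymptotic to $\frac23\sqrt s\log\frac1s$. Write $\phi=P(x_1,x_2,x_3)+H(y)$, where $H$ is the exponential term. Integration over $x_1$ and \eqref{eq:volG} give
\[
|\{P<s\}|\sim\frac\pi3\,s\log\frac1s,\qquad|\{H<\varepsilon s\}|\sim|\{H<s\}|\sim\frac{3\,\beta(\tau(s))}{\pi\log\frac1s}.
\]
The set $\{\phi<s\}$ lies between $\{P<(1-\varepsilon)s\}\times\{H<\varepsilon s\}$ and $\{P<s\}\times\{H<s\}$. The logarithms cancel, and \eqref{eq:vol} follows for $\varepsilon\searrow0$.

Step 3 (Gluing): Let $\phi_i$ be the model for $\gamma_i$. Choose $\chi_i\in C_c^\infty(\Omega,[0,1])$ with small disjoint supports and $\chi_i=1$ near $p_i$, and set
\[
\varphi(x):=\sum_i\chi_i(x)\phi_i(x-p_i)+\Big(1-\sum_i\chi_i(x)\Big)(1-|x|^2).
\]
For small $s$, the set $\{\varphi<s\}$ consists of the translated sets $\{\phi_i<s\}$ and of a boundary layer of width $O(s)$. By \eqref{eq:vol}, condition \eqref{eq:LS} holds, and
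\[
\nu_s^+-\sum_i\gamma_i(\tau(s))\delta_{p_i}\ws0,\qquad\nu_s^-=0 .
\]
The function $\tau$ is continuous, $\tau(s)\to\infty$, and $\tau(as)-\tau(s)\to0$ for all $a>0$. Every sequence $t_k\searrow0$ thus has a subsequence along which Lemma~\ref{lem:gamma} applies with $\nu^-=0$ and $\nu^+=\sum_i\gamma_i(\tau_0)\delta_{p_i}$ for some $\tau_0\in\R$. By periodicity, every $\tau_0$ occurs for some sequence. The two parts of Lemma~\ref{lem:gamma} now give the asserted formula for $Q$.
\end{proof}

The loss of locality cannot be repaired by working with a different curvature term.

\begin{corollary}[Non-Existence of Local No-Gap Conditions]\label{cor:nolocal}
In every dimension, there is a gradient $\varphi$ as in Theorem~\ref{thm:counter}, with $N=2$, for which $Q$ is neither convex nor local. Moreover, there is no local functional $\tilde Q$ such that, for all admissible objectives, quadratic growth is equivalent to
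\begin{equation}\label{eq:tilde}
\tilde Q(h)+J''h^2>0\qquad\forall h\in\MM(\Omega)\setminus\{0\}.
\end{equation}
\end{corollary}

\begin{proof}
Take $\gamma_1(\tau)=1/(2+\cos\tau)$ and $\gamma_2(\tau)=1/(2-\cos\tau)$. For $a_1,a_2\ge0$, \eqref{eq:min} becomes
\begin{equation}\label{eq:two}
Q(a_1\delta_{p_1}+a_2\delta_{p_2})=\tfrac12\min\big(a_1^2+3a_2^2,\ 3a_1^2+a_2^2\big)\ge\sqrt3\,a_1a_2 .
\end{equation}
The values at $(1,0)$, $(0,1)$ and $(1,1)$ are $\frac12$, $\frac12$ and $2$, so $Q$ is not local. The value at both $(\frac32,\frac12)$ and $(\frac12,\frac32)$ is $\frac32<2$, so $Q$ is not convex.

Suppose that $\tilde Q$ exists. Every finite sum $B$ of products of functionals $\dual v\cdot$ with $v\in C_0(\Omega)$ defines an admissible objective $J(u)=\dual\varphi u+\frac12B(u-\bar u)$. By \eqref{eq:LS} and Theorem~\ref{thm:CW}, $\tilde Q+B$ is positive on $\MM(\Omega)\setminus\{0\}$ if and only if $Q+B$ is.

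First, take $B=-M\dual v\cdot^2$ with $M\ge0$ and $v=0$ on $Z$. This shows that $\tilde Q(h)>0$ for $h\ne0$, and that $\tilde Q(h)=\infty$ unless $\supp h\subset Z$. Next, choose $v_i\in C_0(\Omega)$ with $v_i(p_j)=\delta_{ij}$ and take $B=-\frac12\dual{v_i}\cdot^2$. Since $Q+B$ vanishes at $\delta_{p_i}$, there is an $h=a_1\delta_{p_1}+a_2\delta_{p_2}$ with $0<\tilde Q(h)\le a_i^2/2$. By locality, $\tilde Q(\varepsilon_i\delta_{p_i})\le\frac12$ for $\varepsilon_i:=\sign a_i\in\{-1,1\}$. Finally, take $B=-\frac32\varepsilon_1\varepsilon_2\dual{v_1}\cdot\dual{v_2}\cdot$. Then $Q+B\ge(1-\sqrt3/2)Q$ by \eqref{eq:two}, so $Q+B$ is positive. But $\tilde Q+B\le1-\frac32<0$ at $\varepsilon_1\delta_{p_1}+\varepsilon_2\delta_{p_2}$, which is a contradiction.
\end{proof}

\begin{corollary}[Taylor Series Do Not Determine Optimality]\label{cor:jets}
Let $d\ge4$, let $\Omega$ be the unit ball, and let $v\in C_0(\Omega)$ satisfy $v(0)=1$. There are non-negative functions $\varphi_\gamma\in C^\infty(\overline\Omega)\cap C_0(\Omega)$, $\gamma>0$, that satisfy \eqref{eq:LS}, vanish in $\Omega$ only at the origin, and all have the same Taylor series there, such that
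\[
J_\gamma(u):=\int_\Omega\varphi_\gamma u\dd x-\frac12\Big(\int_\Omega v\,(u+1)\dd x\Big)^2
\]
has quadratic growth at $\bar u\equiv-1$ for $\gamma<\frac12$, whereas $\bar u$ is not a local minimizer for $\gamma>\frac12$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:counter} with $N=1$, $p_1=0$ and constant $\gamma$. For $h=a\delta_0$, $a\ge0$, we get $Q(h)+J_\gamma''h^2=(\frac1{2\gamma}-1)a^2$. Now use Theorem~\ref{thm:CW}.
\end{proof}

\begin{remark}
For $d=4$, the gradients in Corollary~\ref{cor:jets} are given near the origin by
\[
x_1^2+x_2^2x_3^2+x_2^6+x_3^6+e^{-c/|x_4|},\qquad c=\frac{3\gamma}{2\pi},
\]
and $Q(\delta_0)=3/(4\pi c)$. Three variables produce the factor $\log\frac1s$, and the fourth one cancels it. Proposition~\ref{prop:limit} shows that a fourth variable is indispensable for this effect.
\end{remark}

\section{Application to Semilinear Elliptic Control}\label{sec:pde}

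Finally, we consider the problem from \cite[Example 6.14]{CW},
\[
\text{Minimize}\quad\tfrac12\|y-y_d\|_{L^2(\Omega)}^2\quad\text{such that}\quad-\Delta y+a(y)=u,\quad y\in H_0^1(\Omega),\quad u\in C .
\]
Here, $\Omega$ is a bounded Lipschitz domain, $d\in\{2,3\}$, $y_d\in L^2(\Omega)$, and $a\in C^2(\R)$ is non-decreasing. As discussed there, the reduced objective is admissible at every stationary point $\bar u$. If $\bar y$ is the associated state, then $\varphi\in H_0^1(\Omega)\cap C_0(\Omega)$ solves
\begin{equation}\label{eq:adjoint}
-\Delta\varphi=\bar y-y_d-a'(\bar y)\varphi .
\end{equation}
For smooth data, $\Delta^2\varphi$ jumps wherever $\bar u$ does, so we cannot expect $\varphi\in C^4(\Omega)$. Nevertheless, the pointwise expansion in Assumption~\ref{asm:reg} is available.

\begin{proposition}\label{prop:pde}
Let $\alpha\in(0,1)$. Suppose that $d=2$ and $y_d\in C^{0,\alpha}_{\mathrm{loc}}(\Omega)$, or that $d=3$, $y_d\in C^{2,\alpha}_{\mathrm{loc}}(\Omega)$ and $a\in C^3(\R)$. Then Assumption~\ref{asm:reg} holds, and hence Theorem~\ref{thm:main} applies, at every stationary point.
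\end{proposition}

\begin{proof}
Interior regularity gives $\bar y,\varphi\in C^{1,\alpha}_{\mathrm{loc}}(\Omega)$. By \eqref{eq:adjoint} and the Schauder estimates, $\varphi\in C^{d,\alpha}_{\mathrm{loc}}(\Omega)$. This settles the case $d=2$.

For $d=3$, we use the pointwise Schauder estimate, cf.\ \cite{CZ}: Suppose that $-\Delta v$ is, near $0$, the sum of a polynomial and of a function $g$ with $\|g\|_{L^2(B_r(0))}=O(r^{3/2+\beta})$, where $\beta>0$ is not an integer. Then $v$ is a polynomial up to an error $O(|x|^{2+\beta})$. This follows by subtracting from the Newtonian kernel its Taylor polynomial of degree $\lfloor\beta\rfloor+2$ and summing over dyadic annuli.

Let $0$ be a critical zero with $D^2\varphi(0)=\lambda e_1e_1^\top$, $\lambda\ne0$. Near $0$, the set $\{\lambda\varphi\le0\}$ is contained in $\{|x_1|\lesssim|x|^{3/2}\}$. Hence, $\bar u=-\sign\lambda$ on $B_r(0)$ except on a set of measure $O(r^{7/2})$. The above estimate applies to $\bar y$ with $\beta=1/4$, so $\bar y$ is a polynomial up to $O(|x|^{9/4})$. Moreover, $a'(\bar y)\varphi$ is a polynomial up to $O(|x|^3)$. We may thus apply the estimate to \eqref{eq:adjoint} with $\beta=2+\min(\alpha,1/4)$, which gives the required expansion.
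\end{proof}

The H\"older exponent $\alpha$ cannot be dropped in favor of mere boundedness. Indeed, let $a=0$, let $\Omega$ be the unit ball, and let $\bar y$ be the quadratic polynomial that is the state of $\bar u\equiv-1$. The function $\varphi$ from Corollary~\ref{cor:nolocal} is then the adjoint state for $y_d:=\bar y+\Delta\varphi$. This target lies in $L^\infty(\Omega)$ for $d=2$ and in $C^{1,1}(\overline\Omega)$ for $d=3$. The resulting problem is convex and has quadratic growth, but the curvature functional at its solution is the non-local functional \eqref{eq:two}.

\section{Conclusion}\label{sec:conclusion}

The assumption $\nabla\varphi\neq0$ behind the explicit no-gap condition of \cite{CW} can be traded for regularity of $\varphi$, and \eqref{eq:table} shows how much is needed. Up to dimension three, finitely many derivatives suffice and the curvature is given by a formula. From dimension four on, smoothness and the level-set assumption together do not guarantee that a local no-gap condition exists. We have not examined classes between $C^\infty$ and the analytic functions. It would be interesting to know in which Gevrey classes the counterexamples for $d\ge4$ persist.

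\begin{thebibliography}{99}\small
\bibitem{AGV} V.~I. Arnold, S.~M. Gusein-Zade, and A.~N. Varchenko, \emph{Singularities of Differentiable Maps, Vol.~II}, Birkh\"auser, 1988.
\bibitem{CZ} A.~P. Calder\'on and A.~Zygmund, \emph{Local properties of solutions of elliptic partial differential equations}, Studia Math., 20 (1961), pp.~171--225.
\bibitem{CWW} E.~Casas, D.~Wachsmuth, and G.~Wachsmuth, \emph{Sufficient second-order conditions for bang-bang control problems}, SIAM J. Control Optim., 55 (2017), pp.~3066--3090.
\bibitem{CM} C.~Christof and C.~Meyer, \emph{Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind}, Set-Valued Var. Anal., 27 (2019), pp.~469--502.
\bibitem{CW} C.~Christof and G.~Wachsmuth, \emph{No-gap second-order conditions via a directional curvature functional}, SIAM J. Optim., 28 (2018), pp.~2097--2130. arXiv:1707.07579.
\bibitem{CLR} G.~Comte, J.-M. Lion, and J.-P. Rolin, \emph{Nature log-analytique du volume des sous-analytiques}, Illinois J. Math., 44 (2000), pp.~884--888.
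\bibitem{DH} K.~Deckelnick and M.~Hinze, \emph{A note on the approximation of elliptic control problems with bang-bang controls}, Comput. Optim. Appl., 51 (2012), pp.~931--939.
\bibitem{DM} L.~van den Dries and C.~Miller, \emph{On the real exponential field with restricted analytic functions}, Israel J. Math., 85 (1994), pp.~19--56.
\bibitem{Federer} H.~Federer, \emph{Geometric Measure Theory}, Springer, 1969.
\bibitem{FP} C.~Fefferman and D.~H. Phong, \emph{On positivity of pseudo-differential operators}, Proc. Natl. Acad. Sci. USA, 75 (1978), pp.~4673--4674.
\bibitem{Greenblatt} M.~Greenblatt, \emph{The asymptotic behavior of degenerate oscillatory integrals in two dimensions}, arXiv:0809.0483, 2008.
\bibitem{KN1} J.~Kamimoto and T.~Nose, \emph{Asymptotic limit of oscillatory integrals with certain smooth phases}, arXiv:1610.03654, 2016.
\bibitem{KN2} J.~Kamimoto and T.~Nose, \emph{Non-polar singularities of local zeta functions in some smooth case}, arXiv:1803.10029, 2018.
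\bibitem{WW22} D.~Wachsmuth and G.~Wachsmuth, \emph{Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$}, J. Nonsmooth Anal. Optim., 3 (2022).
\bibitem{WW25} D.~Wachsmuth and G.~Wachsmuth, \emph{Continuous differentiability of the signum function and Newton's method for bang-bang control}, arXiv:2509.24829, 2025.
\end{thebibliography}

\end{document}
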